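\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}

\newcommand{\qedbox}{\hfill \ensuremath{\Box}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{A phase transition in non-adaptive density-based group testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
\noindent In density-based group testing a test $Q$ is positive when at
least $\alpha|Q|$ of its elements are defective. We study the number of
non-adaptive tests needed to identify, without error, every set of at most
$k$ defectives among $n$ elements, and we show that it has a sharp
threshold at $k=\alpha n$. Fix $\varepsilon>0$. If
$k\le(1-\varepsilon)\alpha n$, then $O(\alpha n\log(2k)\log n)$ tests
suffice. If $k\ge(1+\varepsilon)\alpha n$, then
$\Omega(\min\{n,k^2\log n/\log(2k)\})$ tests are needed, as in classical
group testing. In both ranges our upper and lower bounds are within a
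factor $O(\log n)$ of each other. They give the exact order of magnitude
$\min\{n,\alpha n\log(2k)\}$ for $k\le\alpha n^{1-\varepsilon}$, and
$\min\{n,k^2\}$ for $k\ge\max\{n^\varepsilon,(1+\varepsilon)\alpha n\}$.
\end{abstract}

\section{Introduction}\label{intro}

Group testing goes back to Dorfman \cite{dorfman}, who proposed to screen
blood samples in pools instead of one by one. In the classical model an
unknown set $D\subseteq[n]=\{1,\dots,n\}$ of at most $k$ defective elements
has to be identified, and a test $Q\subseteq[n]$ tells whether $Q$ meets
$D$. An algorithm is non-adaptive if all its tests are chosen in advance.
This restriction is expensive. Adaptively $O(k\log n)$ tests are enough,
but a non-adaptive algorithm that never errs needs
$\Omega(\min\{n,k^2\log n/\log(2k)\})$ tests \cite{dr,ruszinko,furedi}.

In a large pool a few defectives may go unnoticed, so it is natural to
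bound the size of the tests. For a single defective this is R\'enyi's
problem, treated by Katona \cite{katona} and Wegener \cite{wegener}. For
several defectives see Inan, Kairouz and \"Ozg\"ur \cite{iko}.

Gerbner, Keszegh, P\'alv\"olgyi and Wiener \cite{gkpw} introduced a finer
model of dilution. Any set $Q$ may be tested, and the answer is {\sc yes}
exactly when $|D\cap Q|\ge\alpha|Q|$. They studied adaptive algorithms (see
also \cite{adl}) and left the non-adaptive case aside, noting that it is
hard already for one defective. The non-adaptive case is the subject of
this paper.

\begin{definition}
A family $\F$ of non-empty subsets of $[n]$ is \emph{identifying} if any two
different sets of at most $k$ defectives give different answers to some test
$Q\in\F$. Let $h(n,k,\alpha)$ be the least size of an identifying family.
\end{definition}

We always assume $n\ge2$, $1\le k\le n$ and $0<\alpha<1$, and $\log$ stands
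for the binary logarithm. The \emph{threshold} of a test $Q$ is
$\tau(Q)=\lceil\alpha|Q|\rceil$, the least number of defectives that makes
it positive. As in \cite{gkpw}, let $a=\lfloor1/\alpha\rfloor$. The tests of
size at most $a$ are classical tests, so $\alpha\le1/n$ gives the classical
model. Note that $\alpha a>1/2$, and that $h(n,k,\alpha)\le n$ because every
element can be tested alone.

Our main result, Theorem \ref{main}, says that $h$ has two different
behaviours. Up to logarithmic factors, and for any fixed $\varepsilon>0$,
\[
h(n,k,\alpha)\approx
\begin{cases}
\alpha n & \text{if } k\le(1-\varepsilon)\alpha n,\\
\min\{n,k^2\} & \text{if } k\ge(1+\varepsilon)\alpha n.
\end{cases}
\]
For example, let $\alpha=1/\sqrt n$. Then $O(\sqrt n\log^2n)$ tests identify
up to $0.99\sqrt n$ defectives, while for $1.01\sqrt n$ defectives
$\Omega(n)$ tests are needed.

In particular, dilution can help. For $\alpha=2k/n$ we get
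$O(k\log(2k)\log n)$ tests, which can be far fewer than perfectly sensitive
tests require. For adaptive algorithms the authors of \cite{gkpw} expected a
smaller $\alpha$ to be always better, and we see that the non-adaptive
analogue of this is false. The jump is specific to algorithms that are both
non-adaptive and error-free. For all parameters, binary search in sets of
size at most $a$ takes $O(\alpha n+k\log n)$ adaptive tests, and
$O((\alpha n+k)\log n)$ random non-adaptive tests suffice if a small error
probability is allowed.

The closest earlier results concern Damaschke's threshold model
\cite{damaschke}, in which all tests have the same threshold. Cheraghchi
\cite{cheraghchi} studied its non-adaptive version for constant thresholds.
De Marco, Jurdzi\'nski, Kowalski, R\'o\.za\'nski and Stachowiak
\cite{demarco} showed that $O(k^{3/2}\log n)$ tests suffice for a suitable
large threshold when the number of defectives is known. A bound of the same
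order for signs of real linear forms is noted in \cite{abk}. Tests that
depend on the density \cite{morjaria} and tests with freely chosen
thresholds \cite{tms} have been studied with a small error probability.

Our proofs use several known ideas. Random sets that isolate an element at
every scale appear in the work of Koml\'os and Greenberg \cite{kg} and in
the theory of selectors \cite{dgv}. Counts or large thresholds are used in
\cite{kp,tms} to discount the defectives already found. In our model the
threshold of a set cannot be chosen, and we obtain a suitable one by letting
the set grow (Lemma \ref{chain}). The quadratic lower bound ends with a
version of the own-subset argument for cover-free families
\cite{eff,ruszinko,furedi}.

Section \ref{bounds} contains a general lower bound and some simple
constructions. The main theorem is proved in Section \ref{mainsec}. Section
\ref{window} gives a lower bound for $k$ just above $\alpha n$, where we do
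not determine $h$. We finish with open problems.

\section{Upper and lower bounds}\label{bounds}

The task in \cite{gkpw} is to find $m$ defectives when there are \emph{at
least} $k$ of them. Testing $n-k+m$ elements one by one solves it, and
without adaptivity this cannot be improved by more than $m$. This is why we
assume an upper bound on the number of defectives.

\begin{proposition}
A non-adaptive algorithm that finds a defective whenever there are at least
$k$ of them uses at least $n-k$ tests.
\end{proposition}

\begin{proof}
Start with $D=[n]$ and repeat the following step $n-k$ times: delete from
$D$ the element that the algorithm outputs on $D$. The output has to change
in each step, so some answer changes. As $D$ shrinks, every answer changes at
most once.
\qedbox \end{proof}

We say that a set $K$ \emph{saturates} the test $Q$ if
$|K\cap Q|\ge\tau(Q)$, and that $Q$ is \emph{critical} for $K$ if
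$|K\cap Q|=\tau(Q)-1$. For $x\notin K$, a test distinguishes $K$ from
$K\cup\{x\}$ exactly when it contains $x$ and is critical for $K$.

If $\alpha>1/2$, then only the test $\{x\}$ distinguishes $\emptyset$ from
$\{x\}$, so $h(n,k,\alpha)=n$. If $\alpha\le1/2$, then
\begin{equation}\label{room}
\tau(Q)\le|Q|-1\qquad\text{whenever }|Q|\ge2 .
\end{equation}

\begin{theorem}\label{harmonic}
$h(n,k,\alpha)\ge\min\left\{n,\ \alpha n\left(1+\frac12+\dots+\frac1k\right)\right\}$.
\end{theorem}

\begin{proof}
We may assume $\alpha\le1/2$. Let $\F$ be identifying and put
\[
w(x)=\sum_{Q\in\F,\ x\in Q}\frac1{|Q|},\qquad\text{so that}\qquad
|\F|=\sum_{x\in[n]}w(x).
\]
If $\{x\}\in\F$, then $w(x)\ge1$. Suppose that $\{x\}\notin\F$. We build
sets $\emptyset=K_0\subset K_1\subset\dots\subset K_k$ avoiding $x$, with
$|K_j|=j$. Given $K_{j-1}$, let $Q_j\in\F$ distinguish it from
$K_{j-1}\cup\{x\}$. Then $x\in Q_j$ and $Q_j$ is critical for $K_{j-1}$,
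hence $\alpha|Q_j|\le\tau(Q_j)\le j$. By (\ref{room}), $Q_j$ has an element
outside $K_{j-1}\cup\{x\}$, and we add it to $K_{j-1}$ to get $K_j$.

The set $K_j$ and all later sets saturate $Q_j$. Therefore
$Q_1,\dots,Q_k$ are distinct, and $w(x)\ge\sum_{j\le k}\alpha/j$.
\qedbox \end{proof}

If only tests of size at most $a$ are used, the same proof gives the much
larger bound $\min\{n,kn/a\}$ (compare \cite{iko}). For $k\ge\alpha n$ the
standard classical constructions can be carried out with such tests.

\begin{proposition}\label{classical}
If $k\ge\alpha n$, then $h(n,k,\alpha)=O(k^2\log n)$, and also
$h(n,k,\alpha)=O(k^2M^2)$, where $M=\lceil\log n/\log(2k)\rceil$.
\end{proposition}

\begin{proof}
It is enough to have, for every $K$ with $|K|\le k$ and every $x\notin K$, a
test of size at most $a$ that contains $x$ and misses $K$. We may assume
$n\ge2k$. A random set of size $s=\lfloor n/(2k)\rfloor\le a$ does this with
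probability at least $\frac sn(1-\frac{ks}n)\ge\frac1{8k}$. There are at
most $n^{3k}$ pairs $(x,K)$, so the first bound follows from the union
bound.

For the second one we follow Kautz and Singleton \cite{ks}. Take a prime $q$
with $2kM\le q\le4kM$. Since $q^M\ge n$, the elements $x$ can be given
distinct polynomials $p_x$ of degree less than $M$ over $\mathbb F_q$. For
each $z\in\mathbb F_q$ partition $[n]$ according to the value $p_x(z)$, cut
each class into as few pieces of size at most $a$ as possible, and test the
pieces. This takes at most $q(q+n/a)\le q(q+2k)$ tests. The polynomials of
the elements of $K$ agree with $p_x$ in fewer than $q$ points altogether,
and any other point gives the required test.
\qedbox \end{proof}

To approach Theorem \ref{harmonic} we have to use large tests. Let $N$ be a
multiple of $2^L$. A \emph{layer of depth $L$} is an ordered partition of the
underlying set into $N$ non-empty \emph{cells} of size at most $a$. For
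$0\le i\le L$ split the sequence of cells into consecutive runs of $2^i$
cells, and call the union of a run an \emph{$i$-block}. The \emph{tests of
the layer} are the following.
\begin{itemize}
\item Every cell is a test.
\item If $1\le i\le L$ and an $i$-block consists of the $(i-1)$-blocks $B'$
and $B''$, taken in either order, then $B'$ together with the first $j$
cells of $B''$ is a test for every $1\le j\le2^{i-1}$.
\end{itemize}
Each value of $i$ contributes at most $N$ tests, so a layer has at most
$N(L+1)$ tests.

\begin{lemma}\label{chain}
Let $B$ be a block of a layer, let $x\in B$, and suppose that
$|K\cap B|<\alpha|B|$. Then the layer has a test $Q$ with
$x\in Q\subseteq B$ that is critical for $K$.
\end{lemma}

\begin{proof}
Let $B$ be an $i$-block. By induction on $i$, there are tests
$Q_1\subset Q_2\subset\dots\subset Q_{2^i}=B$ such that $Q_1$ is the cell of
$x$ and each test is obtained from the previous one by adding a cell. Cells
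have size at most $1/\alpha$, so $\tau(Q_1)=1$ and
$\tau(Q_j)\le\tau(Q_{j-1})+1$.

The set $K$ does not saturate $B$. Let $Q_j$ be the first test of the chain
that it does not saturate. If $j=1$, then $|K\cap Q_1|=0=\tau(Q_1)-1$.
Otherwise
\[
\tau(Q_j)>|K\cap Q_j|\ge|K\cap Q_{j-1}|\ge\tau(Q_{j-1})\ge\tau(Q_j)-1 .
\]
In both cases $Q_j$ is critical.
\qedbox \end{proof}

When $n$ is large compared with $k$ and $1/\alpha$, two layers already show
that Theorem \ref{harmonic} is sharp up to an absolute constant factor.

\begin{theorem}\label{twolayers}
$h(n,k,\alpha)\le2(\lceil\log k\rceil+2)\frac na+c$, where $c$ depends only
on $k$ and $\alpha$.
\end{theorem}

\begin{proof}
Let $L=\lceil\log k\rceil+1$. There is a $2^La$-regular bipartite graph
without cycles of length at most $2k$ (take the bipartite double cover of a
regular graph of large girth \cite{es}). Identify all but at most $c$
elements with the edges of disjoint copies of this graph, and test the
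remaining elements alone. The stars of the vertices on one side partition
the edges. Cutting each star into cells of size $a$, we get a layer whose
$L$-blocks are these stars. We use the layers of both sides.

Let $D\ne D'$ be sets of size at most $k$ that agree on the elements tested
alone. Then $D\triangle D'$ is a non-empty forest, so some star $B$ contains
exactly one of its edges, say $x$. For $K=D\cap D'$ we have
$|K|\le k<\alpha|B|$. The test given by Lemma \ref{chain} distinguishes $D$
from $D'$.
\qedbox \end{proof}

\section{The main theorem}\label{mainsec}

We need Chernoff's bounds, which hold for sampling without replacement by
Hoeffding \cite{hoeffding}. Let $X$ be a sum of independent binomial or
hypergeometric random variables. If $\mathbb EX\le\mu\le y$ and $\mu>0$, then
\begin{equation}\label{upper}
\Pr(X\ge y)\le e^{-y\varphi(y/\mu)}\le(e\mu/y)^y,
\qquad\text{where }\varphi(\gamma)=\ln\gamma-1+1/\gamma .
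\end{equation}
If $\mathbb EX=\mu$ and $0<\eta<1$, then
\begin{equation}\label{lower}
\Pr(X\le(1-\eta)\mu)\le e^{-\eta^2\mu/2}.
\end{equation}

\begin{theorem}\label{main}
There is an absolute constant $C$, and for every $0<\varepsilon\le1/2$ there
is a constant $c(\varepsilon)>0$, such that the following hold.
\begin{enumerate}
\item[(i)] If $k\le(1-\varepsilon)\alpha n$, then
\[
\min\{n,\ \alpha n\ln(k+1)\}\le h(n,k,\alpha)\le
\frac C{\varepsilon^4}\,\alpha n\log(2k)\,\frac{\log n}{\log(2\alpha n/k)}.
\]
\item[(ii)] If $k\ge(1+\varepsilon)\alpha n$, then
\[
c(\varepsilon)\min\left\{n,\ \frac{k^2\log n}{\log(2k)}\right\}
\le h(n,k,\alpha)\le Ck^2\log n .
\]
\end{enumerate}
\end{theorem}

Together with $h\le n$, this determines $h$ within a factor $O(\log n)$ in
both ranges, for fixed $\varepsilon$.

The upper bound in (i) rests on the next lemma. For disjoint sets $K$ and
$U$, we say that a test $Q$ \emph{resolves} $x\in U$ if $Q\cap U=\{x\}$ and
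$Q$ is critical for $K$.

\begin{lemma}\label{resolve}
Let $0<\varepsilon\le1/2$, $k\le(1-\varepsilon)\alpha n$ and
$\lambda=\alpha n/k$. There is a family $\F$ of
$O(\varepsilon^{-4}\alpha n\log(2k)\log n/\log(2\lambda))$ tests with the
following property. For all disjoint sets $K$ and $U$ with $|K|\le k$ and
$1\le|U|\le2k$, more than half of the elements of $U$ are resolved by tests
of $\F$.
\end{lemma}

\begin{proof}
Note that $\log n/\log(2\lambda)\ge1/2$. Put $\delta=\varepsilon/8$ and
$L=\lceil\log(2k)\rceil$, so that $2k\le2^L<4k$. Let $N$ be the least
multiple of $2^L$ that is at least $700\alpha n/\varepsilon$. Then
\begin{equation}\label{cells}
700\,\alpha n/\varepsilon\le N\le702\,\alpha n/\varepsilon .
\end{equation}
If $n<N/\delta$, then $n=O(\varepsilon^{-2}\alpha n)$, and we let $\F$
consist of all one-element sets. From now on assume $n\ge N/\delta$.

Cut a row of $n$ positions into $N$ intervals of length $\lfloor n/N\rfloor$
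or $\lceil n/N\rceil$. These lengths lie between $(1-\delta)n/N$ and
$(1+\delta)n/N$, and they are at most $a$ by (\ref{cells}). Placing the
elements in the positions in a uniformly random order gives a layer of depth
$L$. Let $\F$ consist of the tests of
\[
t=\left\lceil\frac{4\cdot10^5}{\varepsilon^3}\cdot
\frac{\log n}{\log(2\lambda)}\right\rceil
\]
independent random layers. Its size is at most $tN(L+1)$, which is within
the stated bound.

Sets $U$ of size $r$, where $1\le r\le2k$, will be handled by the $i$-blocks
with $i=L-\lceil\log r\rceil$. Write $\rho=2^i/N$. Every $i$-block has
between $(1-\delta)\rho n$ and $(1+\delta)\rho n$ elements, and
\begin{equation}\label{scale}
k/N<r\rho<4k/N .
\end{equation}
We show that with positive probability the following two statements hold for
every $r$ and the corresponding $i$ and $\rho$.
\begin{enumerate}
\item[(a)] Let $|U|=r$. There are at most $\delta rt$ pairs consisting of an
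element $x\in U$ and a layer in which the $i$-block of $x$ contains another
element of $U$.
\item[(b)] Let $V$ and $K$ be disjoint, $r/2\le|V|\le r$ and $|K|\le k$. Let
$X$ be the number of pairs consisting of an element $z\in K$ and a layer in
which the $i$-block of $z$ meets $V$. Then $X<y$, where
$y=(1-3\delta)\alpha\rho n|V|t$.
\end{enumerate}

For (a), reveal the positions of the elements of $U$ one at a time, layer by
layer. Say that an element collides if it falls into an $i$-block already
met by $U$. If $s$ elements have been placed in the current layer and their
blocks cover $p$ positions, then the next one collides with probability
$(p-s)/(n-s)\le p/n\le2r\rho$. So the number of collisions is stochastically
dominated by a binomial variable with mean $2r^2\rho t$. If (a) fails for
$U$, then there are more than $\delta rt/2$ collisions. By (\ref{cells}) and
(\ref{scale}),
\[
\frac{e\cdot2r^2\rho t}{\delta rt/2}=\frac{4er\rho}{\delta}
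<\frac{128e}{700\lambda}<\frac1{2\lambda}.
\]
Hence by (\ref{upper}) the probability of failure is at most
$(2\lambda)^{-\delta rt/2}\le n^{-3r}$.

For (b), condition on the positions of $V$ in all layers. In each layer the
$i$-blocks meeting $V$ cover at most a fraction $(1+\delta)\rho|V|$ of all
positions, and so at most this fraction of the free positions. Thus $X$ is a
sum of $t$ independent hypergeometric variables, and
$\mathbb EX\le\mu:=(1+\delta)k\rho|V|t$. We have
\[
\gamma:=\frac y\mu=\frac{1-3\delta}{1+\delta}\,\lambda
\ge\Bigl(1-\frac\varepsilon2\Bigr)\lambda .
\]
Since $\lambda\ge1/(1-\varepsilon)$, it follows that
$1-1/\gamma\ge\varepsilon/2$, and therefore
$\varphi(\gamma)\ge(1-1/\gamma)^2/2\ge\varepsilon^2/8$. Since
$\gamma\ge3\lambda/4$, we also have $\varphi(\gamma)\ge\ln(2\lambda)-2$.
These two estimates give
\[
\ln(2\lambda)\le\varphi(\gamma)+2\le17\varepsilon^{-2}\varphi(\gamma).
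\]
Moreover $\rho|V|>k/(2N)$, so $y\ge\varepsilon kt/1800$ by (\ref{cells}).
Now (\ref{upper}) shows that (b) fails for the given $r$, $V$ and $K$ with
probability at most $(2\lambda)^{-\varepsilon^3kt/30600}\le n^{-10k}$.

There are at most $n^r$ sets $U$ of size $r$, and at most
$2k(n+1)^{3k}\le n^{8k}$ triples $(r,V,K)$. The total probability of failure
is at most $\sum_{r\ge1}n^{-2r}+n^{-2k}<1$. Fix layers that satisfy (a) and
(b).

Let $K$ and $U$ be as in the lemma, let $r=|U|$, and let $V$ be the set of
unresolved elements of $U$. Suppose that $|V|\ge r/2$. By (a), there are at
least $(1-2\delta)|V|t$ pairs of an element $x\in V$ and a layer in which
the $i$-block $B$ of $x$ satisfies $B\cap U=\{x\}$. For each of these pairs
\[
|K\cap B|\ge\alpha|B|\ge(1-\delta)\alpha\rho n,
\]
as otherwise Lemma \ref{chain} would give a test resolving $x$. Within one
layer these blocks are disjoint. Therefore
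$X\ge(1-2\delta)(1-\delta)\alpha\rho n|V|t\ge y$, contradicting (b).
\qedbox \end{proof}

\begin{proof}[of Theorem \ref{main}]
The lower bound in (i) follows from Theorem \ref{harmonic}. For the upper
bound take the family of Lemma \ref{resolve}. Given $D\ne D'$, put
$K=D\cap D'$ and $U=D\triangle D'$. A test resolving some $x\in U$ is
positive for the set that contains $x$ and negative for the other one.

The upper bound in (ii) is contained in Proposition \ref{classical}. It
remains to prove the lower bound in (ii). We place most of the defectives at
random, which nearly saturates almost every test, and use the others to make
two elements indistinguishable.

Let $\F$ be an identifying family of $T$ tests. Counting the possible sets
of defectives gives $T\ge\log n$ and $T\ge k$. By the first inequality we may
assume that $k$ is large in terms of $\varepsilon$. We may also assume
$T<n/4$ and $T<k^2\log n$, since otherwise we are done. In particular
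$k<n/4$ and $\alpha\le1/2$.

Put $b=\lfloor\varepsilon k/8\rfloor$ and $k'=k-2b-1$. Then
$k'\ge(1-\varepsilon/3)k\ge(1+\varepsilon/2)\alpha n$. Let $R$ be a uniformly
random subset of $[n]$ of size $k'$, and define the \emph{deficit} of a test
by
\[
f(Q)=\max\{0,\ \tau(Q)-|R\cap Q|\}.
\]
The mean of $|R\cap Q|$ is $\mu=k'|Q|/n$, and
$\alpha|Q|\le(1-\varepsilon/3)\mu$. Thus $f(Q)<\mu+1$, and by (\ref{lower})
the deficit is positive with probability at most
$e^{-\varepsilon^2\mu/18}$. Consequently
\[
\mathbb E\bigl(|Q|f(Q)\bigr)\le
\frac n{k'}\,\mu(\mu+1)e^{-\varepsilon^2\mu/18}\le C_1\frac nk ,
\]
where $C_1\ge1$ depends only on $\varepsilon$. Call $Q$ \emph{heavy} if
$f(Q)>b$. This is possible only if $\mu>b$, so it has probability at most
$e^{-\varepsilon^2b/18}\le1/(30k^2)$. By Markov's inequality we can fix $R$
so that
\[
\sum_{Q\in\F}|Q|f(Q)\le3C_1nT/k
\]
and the number of heavy tests is at most $T/(10k^2)<\frac1{10}\log n$.

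Let $W=12C_1T/k$. Call an element $x$ \emph{light} if $x\notin R$,
$\{x\}\notin\F$, and the deficits of the tests containing $x$ sum to at most
$W$. Each of the three conditions fails for at most $n/4$ elements, so at
least $n/4$ elements are light. Hence there is a set $Z$ of at least
$n^{0.9}/4\ge2$ light elements that all lie in exactly the same heavy tests.

We shall use the following observation twice.
\begin{enumerate}
\item[$(*)$] For distinct $x,y\in Z$ there is no set $P$ of size at most
$2b$, disjoint from $R\cup\{x,y\}$, such that $|P\cap Q|\ge f(Q)$ for every
test $Q\in\F$ containing exactly one of $x$ and $y$.
\end{enumerate}
Indeed, $R\cup P$ would saturate all these tests. Then $R\cup P\cup\{x\}$
and $R\cup P\cup\{y\}$ would be sets of size at most $k$ with the same
answers.

First we deduce that $W>b$. Take any distinct $x,y\in Z$. A test $Q$
containing exactly one of them has size at least two, so by (\ref{room}) it
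has at least $f(Q)$ elements outside $R\cup\{x,y\}$. Put $f(Q)$ of these
into $P$, for each such $Q$. Then $|P|\le2W$, and $(*)$ gives $W>b$. This
means $T>kb/(12C_1)$, which proves the lower bound if $n\le k^4$.

Now let $n>k^4$ and $s=\lceil W/b\rceil$. Since $W>b$ and $k$ is large,
\begin{equation}\label{sbound}
\frac T{k^2}\le s\le\frac{24C_1T}{kb}\le T .
\end{equation}
Call $x$ \emph{rare} if some at most $s$ tests containing $x$ have at most
$k$ elements in common. There are at most $(eT/s)^s\le(ek^2)^s$ ways to
choose at most $s$ tests, so at most $k(ek^2)^s$ elements are rare.

Suppose that two distinct elements $x,y\in Z$ are not rare. List the
non-heavy tests containing $x$, writing each test $Q$ down $f(Q)$ times in a
row, and deal the entries of the list cyclically into $b$ groups. The list
has length at most $W$, so each group receives at most $s$ tests. As
$f(Q)\le b$, the copies of a test go to different groups. Form $b$ more
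groups from $y$ in the same way.

For each non-empty group in turn, choose an element that lies in all its
tests, is outside $R\cup\{x,y\}$, and has not been chosen before. This is
possible, because the tests of the group have more than $k$ common elements,
while at most $k'+2+(2b-1)=k$ elements are forbidden. Let $P$ be the set of
chosen elements. A test $Q$ containing exactly one of $x$ and $y$ is not
heavy, so it appears in $f(Q)$ groups, and $|P\cap Q|\ge f(Q)$. This
contradicts $(*)$.

Thus at most one element of $Z$ is not rare, and
\[
(ek^2)^s\ge\frac{|Z|-1}k\ge\frac{n^{0.9}}{8k}\ge\sqrt n .
\]
It follows that $s\ge\log n/(4\log(2k))$. Together with (\ref{sbound}) this
gives
\[
T\ge\frac{kb}{96C_1}\cdot\frac{\log n}{\log(2k)},
\]
and the proof is complete.
\qedbox \end{proof}

In the following ranges no logarithmic factor is lost. They include all cases
in which $k$ and $\alpha n$ are different fixed positive powers of $n$.

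\begin{corollary}
Fix $0<\varepsilon\le1/2$. If $k\le\alpha n^{1-\varepsilon}$, then
\[
h(n,k,\alpha)=\Theta(\min\{n,\ \alpha n\log(2k)\}).
\]
If $k\ge\max\{n^\varepsilon,(1+\varepsilon)\alpha n\}$, then
$h(n,k,\alpha)=\Theta(\min\{n,k^2\})$. The implied constants depend only on
$\varepsilon$.
\end{corollary}

\begin{proof}
In the first case $k\le2^{-\varepsilon}\alpha n\le(1-\varepsilon/2)\alpha n$
and $\log(2\alpha n/k)\ge\varepsilon\log n$, so the statement follows from
(i). In the second case $1/2\le\log n/\log(2k)\le1/\varepsilon$, and we use
(ii) together with the second bound of Proposition \ref{classical}.
\qedbox \end{proof}

\noindent\emph{Remark.} With the family of Lemma \ref{resolve} the defectives
can be computed from the answers in polynomial time. Maintain sets
$K\subseteq D\subseteq S$, starting from $K=\emptyset$ and $S=[n]$, and apply
two rules. If a negative test $Q$ is critical for $K$, delete $Q\setminus K$
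from $S$. If a positive test $Q$ satisfies $|S\cap Q|=\tau(Q)$, add $S\cap Q$
to $K$. Both rules preserve the inclusions.

One of the rules makes progress as long as $K\ne S$. If
$|S\setminus D|\ge k$, let $U$ consist of $D\setminus K$ and $k$ elements of
$S\setminus D$. At least half of $U$ is non-defective, so a non-defective
element of $U$ is resolved, and the first rule deletes it. Otherwise let
$U=S\setminus K$, which has fewer than $2k$ elements. A resolved element of
$U$ is deleted by the first rule or added to $K$ by the second.

\section{The case $k\approx\alpha n$}\label{window}

The upper bound in Theorem \ref{main}(i) allows $\varepsilon$ to tend to
zero. In this section we approach the threshold from above. We show that a
surplus only slightly larger than $\sqrt{\alpha n}$ already forces many more
than $\alpha n$ tests, up to the trivial bound $n$.

\begin{theorem}\label{surplus}
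There is an absolute constant $c>0$ such that for all $k>\alpha n$,
\[
h(n,k,\alpha)\ge\min\left\{n,\ \frac{c\,(k-\alpha n)^2}{\log n}\right\}.
\]
\end{theorem}

We use Banaszczyk's vector balancing theorem \cite{banaszczyk}. Combined with
the rounding argument of Lov\'asz, Spencer and Vesztergombi \cite{lsv}, it
takes the following form.

\begin{lemma}[\cite{banaszczyk,lsv}]\label{rounding}
There is an absolute constant $C_0\ge1$ with the following property. For any
finitely many vectors $v_y\in\mathbb R^d$ of Euclidean length at most $\eta$
and numbers $p_y\in[0,1]$, there are $\chi_y\in\{0,1\}$ such that
$\|\sum_y(\chi_y-p_y)v_y\|_\infty\le C_0\eta\sqrt{\log(2d)}$.
\end{lemma}

\begin{proof}[of Theorem \ref{surplus}]
Let $\F$ be identifying. We may assume $|\F|<n$, and then $\alpha\le1/2$.
Put $\Delta=k-\alpha n$ and $A=C_0\sqrt{\log(2n)}$, and define $w(x)$ as in
the proof of Theorem \ref{harmonic}. It is enough to show that
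$w(x)\ge\Delta^2/(256A^2n)$ whenever $\{x\}\notin\F$. Suppose that this fails
for some such $x$. Then
\[
\eta:=\frac{8\sqrt{n\,w(x)}}{\Delta}<\frac1{2A}.
\]
We construct a set $K$ of size less than $k$ that avoids $x$ and saturates
every test containing $x$. This is a contradiction, as $K$ and $K\cup\{x\}$
then give the same answers.

Let $\mathcal Q$ consist of $[n]$ and the tests containing $x$. Its members
have size at least two, $|\mathcal Q|\le n$, and
$\sum_{Q\in\mathcal Q}1/|Q|\le2w(x)$, since $x$ lies in some test. Consider
the weight functions $\nu:[n]\to[0,1-\alpha]$ with $\nu(x)=0$ and total weight
$\Delta/4$, and write $\nu(Q)=\sum_{y\in Q}\nu(y)$. Choose one that minimizes
\[
\Phi=\sum_{Q\in\mathcal Q}\frac1{\nu(Q)} .
\]
The function that is constant on $[n]\setminus\{x\}$ is admissible and gives
each $Q\in\mathcal Q$ weight at least $\Delta|Q|/(8n)$. Hence the minimum
satisfies $\Phi\le16n\,w(x)/\Delta$.

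Let $v_y\in\mathbb R^{\mathcal Q}$ have coordinate $1/\nu(Q)$ if $y\in Q$ and
$0$ otherwise. Call $y\ne x$ \emph{free} if $\nu(y)<1-\alpha$. If $y$ is free
and $\nu(z)>0$, then moving a little weight from $z$ to $y$ cannot decrease
$\Phi$, so $\|v_y\|_2\le\|v_z\|_2$. Averaging over $z$ we obtain
\[
\|v_y\|_2^2\le\frac4\Delta\sum_z\nu(z)\|v_z\|_2^2=\frac{4\Phi}\Delta\le\eta^2
\]
for every free $y$. Apply Lemma \ref{rounding} to the free elements with
$p_y=\alpha+\nu(y)$. Let $K$ consist of the free elements with $\chi_y=1$ and
of all elements $y\ne x$ that are not free. For the latter
$\alpha+\nu(y)=1$, so
\[
\bigl||K\cap Q|-\alpha(|Q|-1)-\nu(Q)\bigr|\le A\eta\,\nu(Q)\le\nu(Q)/2
\qquad\text{for all }Q\in\mathcal Q .
\]
For $Q=[n]$ this gives $|K|\le\alpha n+3\Delta/8<k$. If a test
$Q\in\mathcal Q$ has a free element $y$, then
$1/\nu(Q)\le\|v_y\|_2\le\eta\le1/2$, and so
$|K\cap Q|\ge\alpha|Q|-\alpha+1\ge\alpha|Q|$. If it has none, then
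$Q\setminus\{x\}\subseteq K$, and $K$ saturates $Q$ by (\ref{room}).
\qedbox \end{proof}

\section{Open problems}

The main remaining question is how $h$ passes from one regime to the other.
For $k=\alpha n$ with $n$ polynomial in $k$, our bounds are only
$\Omega(\min\{n,k\log k\})$ and $O(k^2)$. We also do not know whether the
dependence on $k-\alpha n$ in Theorem \ref{surplus} is best possible.

Below the threshold a logarithmic gap remains when $\alpha n/k$ is small. For
instance, if $k=\sqrt n$ and $\alpha=2k/n$, then $h$ lies between
$\Omega(k\log n)$ and $O(k\log^2n)$. Can density tests reach the information
theoretic bound up to a constant factor?

For fixed $k$ and $\alpha$ one can ask for the asymptotic value of
$h(n,k,\alpha)/n$, which would extend the results on R\'enyi's problem. When
$k$ is large and $\alpha\ln k$ is small, Theorems \ref{harmonic} and
\ref{twolayers} determine it within a factor close to $2/\ln2$. It would also
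be good to have an explicit family with the property of Lemma \ref{resolve}.

Finally, \cite{gkpw} proposes a model with a gap, where the answer is
arbitrary if the density lies strictly between $\beta$ and $\alpha$. Our
construction needs precise thresholds, and this is unavoidable. A test that
is forced to distinguish $K$ from $K\cup\{x\}$ has size at most
$1/(\alpha-\beta)$, so the proof of Theorem \ref{harmonic} shows that at least
$\min\{n,(\alpha-\beta)kn\}$ non-adaptive tests are needed. What is the order
of magnitude in this model?

\end{document}
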